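# Stein Discrepancies on Phylogenies and the Identifiability of Mutation Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained on natural biological sequences are used to predict the effects of mutations, on the premise that the sequences sample a fitness landscape. But the sequences share a phylogeny, evolution need not have mixed, and fitness is known not to be identifiable from such data. In this paper we determine how much is lost. Suppose the data contain effectively $n$ lineages, separated by time $D$ on the neutral mutation clock. We prove that for every landscape over variable-length sequences, every such phylogeny, and every finite model class $\mathcal F$ containing the truth, masked language modeling recovers the effects of substitutions, insertions and deletions with mean squared Hellinger error at most $4\log|\mathcal F|/n+4\log|\mathcal B|/D$, where $\mathcal B$ is the alphabet. No mixing time appears, and the second term depends on neither the sequence length nor the size of the model. No estimator improves on the order $1/D$, however many sequences it sees. If accuracy is required at each of $L$ positions, with polynomially many candidate models per position, the optimal order becomes $(\log L)^{3/2}/D$. Along the way we obtain (a) goodness-of-fit tests that are valid for evolutionary data; (b) a Bernstein inequality for Stein operators on trees; and (c) a sharp bound showing that every finite reversible Markov chain is close to detailed balance at every late time.

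## 1 Introduction

A standard way to predict the effect of a mutation is to fit a probabilistic model to a family of related sequences and compare the mutant with the wild type [Hopf et al., 2017, Meier et al., 2021]. The justification comes from population genetics: under weak mutation, evolution is a Markov process whose stationary distribution $p$ has $\log p$ equal to a scaled fitness [Sella and Hirsh, 2005]. The data, however, are far from independent draws from $p$. Shared ancestry distorts the inferred models [Qin and Colwell, 2018, Dietler et al., 2023]. Moreover, even the oldest protein families appear to be still diverging [Povolotskaya and Kondrashov, 2010], so we cannot assume that the process has mixed. Weinstein et al. [2022] proved that fitness and phylogeny cannot in general be disentangled. This leaves open whether the resulting error in mutation effects is large or small, and what controls it.

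The same difficulty affects model evaluation. Amin et al. [2022] introduced a kernelized Stein discrepancy for biological sequences, the KSD-B, and proposed it as a goodness-of-fit statistic. They show that it vanishes when the data distribution converges to $p$. A family that has explored one corner of its landscape is nowhere near $p$, so this does not protect even the true landscape from rejection.

In this paper we resolve both problems. Our starting point is that the mutation process from which the KSD-B is built is also the process that generated the data. Its Stein operator measures violations of detailed balance, and evolution removes these at a universal rate, however rugged the landscape. First, we show that masked language modeling, with no knowledge of the tree, learns mutation effects up to an additive phylogenetic error of order $1/D$, and that this order is minimax optimal. Second, we characterize the phylogenies on which it is uniformly consistent. Third, we prove concentration bounds for Stein statistics on arbitrary trees. These give valid tests, and they determine the optimal phylogenetic error at the worst position, which carries the exponent $3/2$.

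The closest earlier work is that of Jayakumar et al. [2024]. They assume independent samples from a distribution that approximately satisfies detailed balance, show that its conditionals are close to those of $p$, and learn Ising models by pseudolikelihood. Liu et al. [2024] show that a reversible chain is approximately stationary in a related sense at a *uniformly random* time, as Balasubramanian et al. [2022] did for Langevin dynamics. Other work learns graphical models without mixing by observing trajectories [Bresler et al., 2014, Gaitonde et al., 2025], or calibrates Stein tests for dependent data under a mixing condition [Chwialkowski et al., 2016]. In our setting no trajectory is observed, the sampling times are fixed, the samples are dependent through an arbitrary tree, and the landscape is unrestricted. We handle fixed times using the concavity of entropy along a stationary chain [see Benjamini et al., 2015] and the thermodynamic uncertainty relation of Liu et al. [2020]. Our lower bounds make the non-identifiability argument of Weinstein et al. [2022] quantitative.

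## 2 Sequences on a phylogeny

In this section we describe how the data arise, what we wish to learn from them, and the Stein operators we will use.

**Evolution.** Let $S$ be the set of sequences of length at most $L$ over a finite alphabet $\mathcal B$ with $|\mathcal B|\ge2$. A *landscape* is any distribution $p$ on $S$. Its support need not be connected. Write $\#(X,Y)$ for the number of single substitutions, insertions or deletions that turn $X$ into $Y$. Sequences evolve on $\operatorname{supp}(p)$ as a continuous-time Markov chain with rates $Q$ and transition probabilities $P_t$. We make the following assumption throughout.

**Assumption 2.1.** *For distinct $X,Y\in\operatorname{supp}(p)$, we have $p(X)Q(X,Y)=p(Y)Q(Y,X)$ and*
$$Q(X,Y)\ \ge\ \#(X,Y)\,\frac{p(Y)}{p(X)+p(Y)}.$$

This holds for the locally balanced rates $\#(X,Y)\chi(p(Y)/p(X))$ of Zanella [2020] and Amin et al. [2022] with $\chi(t)=\sqrt t$, or with the Metropolis choice $\chi(t)=\min\{t,1\}$. It also holds for the fixation rate of population genetics, $\chi(t)=t\log t/(t-1)$. The inequality fixes the unit of time. Time counts *proposed* mutations, so a long time may pass while selection accepts very few of them.

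**Phylogenies.** Fix a finite rooted tree with branch lengths. The sequence at the root is drawn from $p$ and evolves down the tree, independently on separate branches. We observe the sequences $X_1,\dots,X_N$ at $N$ points of the tree, with pairwise distances $d_{ii'}$. Given fixed weights $w_i\ge0$ summing to one, for instance $w_i=1/N$, set $q=\sum_iw_i\delta_{X_i}$.

**Definition 2.2.** *The data are $(n,D)$-spread if $\sum_{i':\,d_{ii'}<D}w_{i'}\le1/n$ for every $i$.*

With equal weights, $N$ sequences at pairwise distance at least $D$ are $(N,D)$-spread. The leaves of a complete binary tree with unit branches and height $t$ are $(2^{t/2},t)$-spread. Close relatives and duplicates are allowed. A dataset is spread for many pairs $(n,D)$, and our bounds hold for each of them.

**Masks and mutation effects.** A *mask* is a pair of sequences $c=(U,V)$. Its *position* is $|U|+1$, and its *fillings* are $UV$ and the sequences $UbV$ with $b\in\mathcal B$. We write $X\in c$ if $X$ fills $c$. The empty filling lets us treat insertions and deletions without an alignment: distinct sequences $X,Y$ share exactly $\#(X,Y)$ masks. Let $C_j(X)$ be the set of masks at position $j$ filled by $X$. It has at most two elements, so $X$ fills at most $m=2(L+1)$ masks in all.

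A *masked model* $\theta$ assigns a distribution $\theta_c$ to the fillings of each mask. A distribution $\mu$ on $S$ gives a masked model by conditioning, $\mu_c=\mu(\cdot\mid c)$; masks of probability zero will play no role. The model $(p_c)$ encodes the effect $\log(p(Y)/p(X))$ of every single mutation. With $h^2(a,b)=1-\sum_Y\sqrt{a(Y)b(Y)}$ the squared Hellinger distance, define
$$\operatorname{err}_j(\theta)=\frac12E_{X\sim q}\sum_{c\in C_j(X)}h^2(\theta_c,p_c),\qquad \operatorname{err}(\theta)=\frac1{L+1}\sum_{j=1}^{L+1}\operatorname{err}_j(\theta).$$
This is the error of a predicted mutational scan of the observed sequences. If $\theta_c$ and $p_c$ both give $X$ and $Y$ probability at least $\gamma$, the squared error in the predicted effect of $X\to Y$ is at most $16h^2(\theta_c,p_c)/\gamma$.

**Stein operators.** Call nonnegative rates $T_{X\to Y}$ *admissible* if they satisfy detailed balance for $p$ and $T_{X\to Y}\le Q(X,Y)$. Following Amin et al. [2022], a *vector field* is a function with $f(X,Y)=-f(Y,X)$, and we set
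$$\mathcal Tf(X)=\sum_{Y\neq X}T_{X\to Y}f(X,Y),\qquad \Gamma f(X)=\sum_{Y\ne X}T_{X\to Y}f(X,Y)^2.$$
For a kernel $k$ whose Hilbert space consists of vector fields, $\text{KSD-B}_{p,k}(q)=\sup_{\|f\|_k\le1}E_q\mathcal Tf$. The locally balanced rates with $\chi(t)=t/(1+t)$ are always admissible, so one need not know $Q$.

## 3 Learning the effects of mutations

In this section we find the cost of phylogeny for the error averaged over positions. All proofs are in Appendix A.

**Masked language modeling learns mutation effects.** Let $\mathcal F$ be any finite class of masked models, such as a neural network with finite-precision parameters. Let $\hat\theta$ minimize over $\mathcal F$ the masked language modeling loss, a form of pseudolikelihood [Besag, 1975],
$$\operatorname{loss}(\theta)=-\frac1mE_{X\sim q}\sum_{c\ni X}\log\theta_c(X).$$
Write $\operatorname{app}(\theta)=\frac1m\sum_cp(c)\operatorname{KL}(p_c\|\theta_c)$ for the approximation error, which vanishes at $\theta=p$.

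**Theorem 3.1.** *For every landscape and every $(n,D)$-spread dataset,*
$$E\operatorname{err}(\hat\theta)\ \le\ \min_{\theta\in\mathcal F}\operatorname{app}(\theta)+\frac{4\log|\mathcal F|}{n}+\frac{4\log|\mathcal B|}{D}.$$
*This remains true if detailed balance in Assumption 2.1 is weakened to stationarity of $p$.*

The first two terms are those of a standard bound for $n$ independent draws from $p$. The third accounts for all remaining dependence and for the failure to mix.

The choice of loss matters, as Jayakumar et al. [2024] also observe. Let $p$ be uniform on $\{000,001,110,111\}$, so that single mutations never change the first two letters. Consider a model that is confined to the ancestor's pair of sequences and gives the last letter odds of two to one. It assigns each observation probability at least $1/3>1/4$. Ordinary maximum likelihood therefore prefers it to $p$ for all $n$ and $D$, although it gets the only viable mutation wrong.

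Theorem 3.1 also identifies exactly which phylogenies are harmless.

**Corollary 3.2.** *Fix $K\ge3$ and a sequence of weighted trees. The following are equivalent.*

*(A) $E\operatorname{err}(\hat\theta)\to0$ uniformly over $L$, $p$, $Q$ and classes with $p\in\mathcal F$ and $|\mathcal F|\le K$.*

*(B) The distance between two sampled points, drawn independently according to the weights, tends to infinity in probability.*

**The guarantee extends to held-out sequences and arbitrary ancestors.** The root need not be at equilibrium, provided we average over the age of the family.

**Proposition 3.3.** *Say the data are $(n,D)$-spread.*

*(A) If each sequence is left out of the loss independently with probability $1/2$, the expected error over all $N$ sequences is at most four times the bound in Theorem 3.1.*

*(B) Say $p\in\mathcal F$, and the root descends from a fixed $X_0\in\operatorname{supp}(p)$ along a branch whose length is uniform on $[t,t+D/4]$, for any $t\ge D/4$. Then*
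$$E\operatorname{err}(\hat\theta)\le\frac{4\log|\mathcal F|}n+\frac8D\left(\log|\mathcal B|+\frac{\log(1/p(X_0))}{L+1}\right).$$

**The cost $1/D$ cannot be avoided.** Independent pairs of compensatory mutations already force it.

**Theorem 3.4.** *There is an absolute constant $c_0>0$ such that, for all $L\ge2$ and $D\ge1$, some finite family $\mathcal F$ of landscapes has the following property. For every $N$ and every estimator $\tilde\theta(X_1,\dots,X_N)$, there are $p\in\mathcal F$ and an $(N,D)$-spread star tree for which, under Metropolis rates,*
$$E\operatorname{err}(\tilde\theta)\ge c_0/D.$$

Letting $N\to\infty$ in Theorems 3.1 and 3.4, we see that the worst-case non-identifiability of mutation effects has order exactly $1/D$ for a fixed alphabet.

## 4 Testing models and controlling every position

In this section we study Stein statistics on a phylogeny. We first use them for testing, and then to learn all positions at once.

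**The KSD-B is small at the true landscape.** This holds even when $q$ is far from $p$.

**Proposition 4.1.** *Say the data are $(n,D)$-spread and $T$ is admissible. Let $\sigma_0^2=E_{X\sim p}\text{KSD-B}_{p,k}(\delta_X)^2$ and $\sigma_1^2=E_{X\sim p}\sum_YT_{X\to Y}k((X,Y),(X,Y))$. Then*
$$E\,\text{KSD-B}_{p,k}(q)^2\le\frac{\sigma_0^2}n+\frac{\sigma_1^2}{2eD}.$$

Rejecting when the squared KSD-B exceeds $1/\delta$ times this bound is therefore a test of level $\delta$. To use many statistics at once we need exponential tails, and so we must understand descent from unlikely ancestors.

**Reversible chains approach detailed balance at a universal rate.** For a distribution $\mu$ on $\operatorname{supp}(p)$, let $I(\mu)$ be its *entropy production*, the rate at which $\operatorname{KL}(\mu P_t\|p)$ decreases at $t=0$. It vanishes exactly when $\mu$ satisfies detailed balance.

**Theorem 4.2.** *Take any finite continuous-time Markov chain that is reversible for $p$. If $r\ge1$ and $\nu$ is a distribution with $\nu\le e^rp$, then for every $t>0$,*
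$$I(\nu P_t)\le\frac{r^{3/2}}t.$$
*The order $r^{3/2}$ is optimal.*

Averaged over times in $[0,t]$, the entropy production is at most $r/t$; this is the fact used by Liu et al. [2024]. A prescribed time costs a further factor $\sqrt r$. The reason is that a slow climb in fitness can act as a clock that triggers a fast climb at a predictable moment.

**Stein statistics concentrate on any tree.** Theorem 4.2 gives a Bernstein inequality in which no spectral gap appears.

**Theorem 4.3.** *Say the data are $(n,D)$-spread, $T$ is admissible with $\sum_YT_{X\to Y}\le\Lambda$ for all $X$, and $f$ is a vector field with $|f|\le1$. For every $r\ge1$, with probability at least $1-e^{-r}$,*
$$E_q\mathcal Tf\ \le\ E_q\Gamma f+\frac{16\Lambda r}n+\frac{r^{3/2}}D.$$

**Every position can be learned.** A small average error does not protect a particular site of interest. For each position $j$, let $\mathcal F_j$ be a class of at most $K$ masked models, one of which agrees with $p$ at position $j$. With $0/0=0$, define
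$$\operatorname{score}_j(\theta)=\max_{\theta'\in\mathcal F_j}E_{X\sim q}\sum_{c\in C_j(X)}\frac{\theta'_c(X)-\theta_c(X)}{\theta'_c(X)+\theta_c(X)}.$$
The ratio is the test function of Suresh [2021], and minimizing such a score follows the $\rho$-estimators of Baraud et al. [2017].

**Theorem 4.4.** *Say the data are $(n,D)$-spread and $0<\delta<1$. Set $r=\max\{1,\log((L+1)K/\delta)\}$ and*
$$\xi=\frac{1024\,r}n+\frac{32\,r^{3/2}}D.$$
*With probability at least $1-\delta$, for all $j$ and all $\theta\in\mathcal F_j$,*
$$\operatorname{score}_j(p)\le\xi\qquad\text{and}\qquad\operatorname{err}_j(\theta)\le\operatorname{score}_j(\theta)+\xi.$$
*In particular, minimizers $\hat\theta_j\in\mathcal F_j$ of the scores satisfy $\max_j\operatorname{err}_j(\hat\theta_j)\le2\xi$.*

The theorem is also a test with guaranteed power. Thresholding the score at $\xi$ accepts the true landscape and rejects every candidate whose error exceeds $2\xi$ at some position. For $K$ polynomial in $L$, the phylogenetic term has order $(\log L)^{3/2}/D$, and no estimator does better.

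**Theorem 4.5.** *There are absolute constants $c_0,L_0>0$ such that the following holds for $L\ge L_0$ and $(\log L)^{3/2}\le D\le\sqrt L$. There is a finite family of landscapes, inducing at most $L$ distinct models at each position, such that for every $N$ and every estimator $\tilde\theta(X_1,\dots,X_N)$,*
$$E\max_j\operatorname{err}_j(\tilde\theta)\ge c_0\frac{(\log L)^{3/2}}D$$
*for some landscape in the family and some $(N,D)$-spread star tree, under Metropolis rates.*

## 5 Conclusion

We have shown that the effects of single mutations can be learned from evolutionary data on any landscape, with an optimal phylogenetic error of order $1/D$ on average and $(\log L)^{3/2}/D$ at the worst position. Our optimality claims concern these terms in $D$, and we make no claim about the computational cost of minimizing over a class. We have assumed one landscape for the whole tree. We have also assumed that the tree and weights do not depend on the sequences, which excludes weights computed from sequence identity. The tests, unlike the estimators, need lower bounds on $n$ and $D$ from outside knowledge. Within this setting, the results explain how a model can predict mutation effects accurately from a family that has visited almost none of its landscape.

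## A Proofs

Section A.1 fixes notation. Section A.2 bounds entropy production along one lineage, and Section A.3 reduces a tree to single lineages. Sections A.4 and A.5 prove the upper bounds of Sections 3 and 4. Section A.6 constructs the examples that give the lower bounds.

### A.1 Notation

Let $\mathcal L$ be the generator of the chain, $H$ the Shannon entropy, and $\nabla g(X,Y)=g(Y)-g(X)$. We use the standard facts that $h$ is a metric, that $2h^2\le\operatorname{KL}$, and that total variation distance is at most $\sqrt2h$. Note that $\log|S|\le(L+1)\log|\mathcal B|$.

With $u=\mu/p$, stationarity of $p$ gives
$$I(\mu)=-E_\mu\mathcal L\log u=\sum_{X\ne Y}p(X)Q(X,Y)\left(u(X)\log\frac{u(X)}{u(Y)}-u(X)+u(Y)\right).\tag{1}$$
We only need this for $\mu=\nu P_t$ with $t>0$. Since $p$ is stationary and positive on the state space, every communicating class is closed. Such a $\mu$ is therefore strictly positive on some classes and zero on the rest, and we omit the latter from all sums. Integrating in time,
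$$\int_0^\infty I(\nu P_t)\,dt\le\operatorname{KL}(\nu\|p).\tag{2}$$

### A.2 Entropy production

We first show that entropy production controls both masked conditionals and Stein statistics.

**Lemma A.1.** *(A) $\sum_c\mu(c)\operatorname{KL}(\mu_c\|p_c)\le I(\mu)$.*

*(B) If $T$ is admissible and $f$ is a vector field, then $(E_\mu\mathcal Tf)^2\le\frac12I(\mu)E_\mu\Gamma f$.*

*Proof.* Each term of (1) is nonnegative. Replacing $Q$ by admissible rates $T$ and symmetrizing gives
$$I(\mu)\ge\frac12\sum_{X\ne Y}p(X)T_{X\to Y}\,(u(X)-u(Y))\log\frac{u(X)}{u(Y)}.\tag{3}$$

For (A), take $T_{X\to Y}=\sum_{c\ni X,Y}p_c(Y)$. These rates are admissible because $p_c(Y)\le p(Y)/(p(X)+p(Y))$. The right side of (3) becomes $\sum_cp(c)\operatorname{Cov}_{p_c}(u,\log u)$. By Jensen's inequality $E_{p_c}\log u\le\log E_{p_c}u$, so the term for $c$ is at least
$$p(c)\,E_{p_c}\!\left[u\log\frac{u}{E_{p_c}u}\right]=\mu(c)\operatorname{KL}(\mu_c\|p_c).$$

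For (B), write $a=\mu(X)T_{X\to Y}$ and $b=\mu(Y)T_{Y\to X}$. Summing over ordered pairs, $E_\mu\mathcal Tf=\frac12\sum(a-b)f$ and $E_\mu\Gamma f=\frac12\sum(a+b)f^2$. The logarithmic mean is at most the arithmetic mean, so $\frac{(a-b)^2}{a+b}\le\frac12(a-b)\log\frac ab$. By (3), $\frac12\sum\frac{(a-b)^2}{a+b}\le\frac12I(\mu)$. Now apply Cauchy–Schwarz. □

Next we treat a typical ancestor. The argument is the usual proof that entropy is concave along a stationary walk.

**Lemma A.2.** *For every $t>0$, $\sum_zp(z)I(P_t(z,\cdot))\le H(p)/t$.*

*Proof.* Let $(Y_t)$ be the stationary chain, and write $\operatorname{MI}$ for mutual information. Set
$$J(t)=\operatorname{MI}(Y_0;Y_t)=\sum_zp(z)\operatorname{KL}(P_t(z,\cdot)\|p).$$
The quantity to be bounded is $-J'(t)$. By stationarity and the Markov property, $J(t)=\operatorname{MI}(Y_0,Y_\epsilon;Y_{t+\epsilon})$. The chain rule then gives
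$$J(t)-J(t+\epsilon)=\operatorname{MI}(Y_\epsilon;Y_{t+\epsilon}\mid Y_0).$$
This is nonincreasing in $t$ by the data processing inequality. Hence $-J'$ is nonincreasing, and $-tJ'(t)\le J(0)-J(t)\le H(p)$. □

Neither lemma used reversibility of $Q$. It enters when we turn to unlikely ancestors. Inequality (4) below is an instance of the uncertainty relation of Liu et al. [2020], which we prove directly. The key step is to apply it to the log-density at the final time.

*Proof of the bound in Theorem 4.2.* Put $\mu_\tau=\nu P_\tau$, $u=\mu_t/p$, $g=\log u$, and $g_\tau=P_{t-\tau}g$ for $0\le\tau\le t$. Take $T=Q$, so that $\mathcal T\nabla=\mathcal L$. Since $\mathcal L$ commutes with the semigroup,
$$I(\mu_t)=-E_{\mu_t}\mathcal Lg=-E_{\mu_\tau}\mathcal Lg_\tau\quad\text{for every }\tau.$$
Lemma A.1(B) applies to any reversible chain, and bounds the last expression by $(\frac12I(\mu_\tau)E_{\mu_\tau}\Gamma\nabla g_\tau)^{1/2}$. Moreover,
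$$\frac d{d\tau}E_{\mu_\tau}g_\tau^2=E_{\mu_\tau}\big[\mathcal L(g_\tau^2)-2g_\tau\mathcal Lg_\tau\big]=E_{\mu_\tau}\Gamma\nabla g_\tau.$$
Integrating over $\tau$ and using Cauchy–Schwarz and (2), we obtain
$$t^2I(\mu_t)^2\le\tfrac12\operatorname{KL}(\nu\|p)\,E_{\mu_t}g^2.\tag{4}$$
The hypothesis gives $\operatorname{KL}(\nu\|p)\le r$ and $u\le e^r$. Since $x\log^2x\le1$ on $[0,1]$, we have $E_{\mu_t}g^2=E_p[u\log^2u]\le r^2+1$. So the right side of (4) is at most $r(r^2+1)/2\le r^3$. Optimality is proved in Section A.6. □

### A.3 Decoupling a phylogeny

Set $s=D/4$. We may assume that every sampled point has depth at least $s$. Indeed, when the root has law $p$, we can attach a stationary branch above it without changing the law of the data. In Proposition 3.3(B) such a branch is already present.

If point $i$ has depth in $[(k+1)s,(k+2)s)$, call $k$ its *level*, and call its ancestor at depth $ks$ its *anchor*. Let $Z_i$ be the sequence at the anchor, and let $t_i\in[s,2s)$ be the distance from the anchor to $i$. The law of $X_i$ given $Z_i$ is
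$$\mu_i=P_{t_i}(Z_i,\cdot).$$

**Lemma A.3.** *Say the data are $(n,D)$-spread, with any law at the root. Let $A_i\in[-\infty,\infty)$ be functions of $(Z_i,X_i)$ with $E[e^{A_i}\mid Z_i]\le1$. Then*
$$E\exp\Big(\frac n2\sum_iw_iA_i\Big)\le1.$$

*Proof.* Discard points of weight zero, and group the rest by anchor. Two points in a group $G$ are at distance less than $4s=D$, so $n\sum_{i\in G}w_i\le1$. By convexity,
$$W_G:=\exp\Big(n\sum_{i\in G}w_iA_i\Big)\le1+n\sum_{i\in G}w_i(e^{A_i}-1).$$
Let $\mathcal G_k$ be the $\sigma$-field generated by the process down to depth $ks$. The groups of level $k$ descend from distinct points at that depth. Given $\mathcal G_k$, their variables $W_G$ are therefore independent, with means at most one. They are also $\mathcal G_{k+2}$-measurable.

Conditioning successively from the deepest level upward, the product of the $W_G$ over even levels has mean at most one. The same holds for odd levels. The lemma follows by applying Cauchy–Schwarz to the square roots of these two products. □

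### A.4 Proofs for masked language modeling

*Proof of Theorem 3.1.* We adapt the exponential-moment analysis of maximum likelihood [Zhang, 2006], comparing each model with $\mu_i$ instead of $p$. For $\theta\in\mathcal F$, set
$$A_i(\theta)=\frac1m\sum_{c\ni X_i}\left(\frac12\log\frac{\theta_c(X_i)}{\mu_{i,c}(X_i)}+h^2(\theta_c,\mu_{i,c})\right).$$
The sum has at most $m$ terms. Writing $h_c=h(\theta_c,\mu_{i,c})$, convexity gives
$$E[e^{A_i(\theta)}\mid Z_i]\le1+\frac1m\sum_c\mu_i(c)\left((1-h_c^2)e^{h_c^2}-1\right)\le1.$$
Summing the bound of Lemma A.3 over $\mathcal F$ and using Jensen's inequality,
$$E\max_{\theta\in\mathcal F}\sum_iw_iA_i(\theta)\le\frac{2\log|\mathcal F|}n.\tag{5}$$

Write $\langle\cdot\rangle$ for $\frac1m\sum_iw_i\sum_{c\ni X_i}(\cdot)$, and let
$$b=E\left\langle\log\frac{\mu_{i,c}(X_i)}{p_c(X_i)}\right\rangle=\frac1m\sum_iw_i\,E\sum_c\mu_i(c)\operatorname{KL}(\mu_{i,c}\|p_c).$$
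Fix $\theta\in\mathcal F$. We may assume that its expected loss is finite. Evaluating (5) at $\hat\theta$ and using $\operatorname{loss}(\hat\theta)\le\operatorname{loss}(\theta)$ gives
$$E\langle h^2(\hat\theta_c,\mu_{i,c})\rangle\le\frac{2\log|\mathcal F|}n+\frac12E[\operatorname{loss}(\theta)-\operatorname{loss}(p)]+\frac b2.$$
Also $E\langle h^2(\mu_{i,c},p_c)\rangle\le b/2$. Now use $h^2(\hat\theta_c,p_c)\le2h^2(\hat\theta_c,\mu_{i,c})+2h^2(\mu_{i,c},p_c)$, and bound $b$ by Lemma A.1(A):
$$E\operatorname{err}(\hat\theta)\le\frac{4\log|\mathcal F|}n+E[\operatorname{loss}(\theta)-\operatorname{loss}(p)]+\frac2m\sum_iw_i\,EI(\mu_i).\tag{6}$$
So far we have used neither the law of the root nor the normalization of the weights.

If the root has law $p$, then so does every $X_i$ and $Z_i$. The middle term of (6) is then $\operatorname{app}(\theta)$. Lemma A.2 gives $EI(\mu_i)\le H(p)/s\le4(L+1)\log|\mathcal B|/D$. Substituting $m=2(L+1)$ finishes the proof, which has not used reversibility of $Q$. □

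*Proof of Corollary 3.2.* Fix $D$, and let $\eta$ be the probability that two independently drawn points are at distance less than $2D$. Every open ball of radius $D$ has weight at most $\sqrt\eta$, so the data are $(\eta^{-1/2},D)$-spread. Under (B) we have $\eta\to0$, and the limit superior of the worst-case expected error is at most $4\log|\mathcal B|/D$. Since $D$ is arbitrary, (A) follows.

If (B) fails, then $\sum_{i,i'}w_iw_{i'}e^{-2d_{ii'}}\ge2\epsilon^2$ along a subsequence, for some $\epsilon>0$. Let $L=1$, and let $p$ be uniform on two letters, coded $\pm1$, with both rates equal to one. Then $y=E_qX$ satisfies $Ey^2\ge2\epsilon^2$ and $|y|\le1$, so $|y|\ge\epsilon$ with probability at least $\epsilon^2$. Let $\mathcal F$ consist of $p$ and the two laws with means $\pm\epsilon$. When $|y|\ge\epsilon$, one of the latter has strictly smaller loss than $p$. Both have error bounded away from zero, so (A) fails. □

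*Proof of Proposition 3.3.* For (A), let $\zeta_i$ indicate that $X_i$ is used in training. Write $\operatorname{err}(\theta)=\sum_iw_i\rho_i(\theta)$, where $\rho_i(\theta)\in[0,1]$ is the error at $X_i$. Given the $\zeta_i$, inequality (6) applies with weights $w_i\zeta_i$. Hence $E\sum_iw_i\zeta_i\rho_i(\hat\theta)$ is at most the bound of Theorem 3.1.

Now condition on the sequences instead. We have $nw_i\le1$, and $\frac12(e^x+e^{-2x})\le1$ for $x\in[0,1/3]$. So $\exp(\frac n3\sum_iw_i(1-3\zeta_i)\rho_i(\theta))$ has mean at most one for each $\theta$. As in (5),
$$E\max_\theta\sum_iw_i(1-3\zeta_i)\rho_i(\theta)\le\frac{3\log|\mathcal F|}n.$$
Adding three times the training bound proves (A).

For (B), apply (6) with $\theta=p$, conditionally on the length of the top branch. The depth of point $i$ is uniform on an interval of length $s$. Its level thus takes at most two values $k$, and on each of them $t_i$ has density at most $1/s$. With $\nu_k=P_{ks}(X_0,\cdot)$, inequality (2) gives
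$$EI(\mu_i)\le\frac1s\sum_kE_{z\sim\nu_k}\log\frac1{p(z)}=\frac1s\sum_k\big(\operatorname{KL}(\nu_k\|p)+H(\nu_k)\big)\le\frac2s\left(\log\frac1{p(X_0)}+\log|S|\right).$$
Substituting this into (6) proves (B). □

### A.5 Proofs for Stein statistics

*Proof of Proposition 4.1.* We use the duality with the Dirichlet form familiar from Kipnis and Varadhan [1986]. For a vector field $f$, let $C(t)=E_p[\mathcal Tf\cdot P_t\mathcal Tf]$. By reversibility,
$$E[\mathcal Tf(X_i)\mathcal Tf(X_{i'})]=C(d_{ii'})\qquad\text{and}\qquad0\le C(t)\le C(0).$$
With $g=P_t\mathcal Tf$, antisymmetry gives $C(t)=-\frac12\sum_{X\ne Y}p(X)T_{X\to Y}f(X,Y)\nabla g(X,Y)$. By Cauchy–Schwarz and $T\le Q$,
$$C(t)^2\le\tfrac12E_p\Gamma f\cdot E_p[-g\mathcal Lg].$$
Expanding in eigenfunctions of $-\mathcal L$ and using $\lambda e^{-\lambda t}\le1/(et)$, we get $E_p[-g\mathcal Lg]\le C(t)/(et)$. Thus $C(t)\le E_p\Gamma f/(2et)$.

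The pairs with $d_{ii'}<D$ have total weight at most $1/n$, so
$$E(E_q\mathcal Tf)^2\le\frac{E_p(\mathcal Tf)^2}n+\frac{E_p\Gamma f}{2eD}.$$
Summing over an orthonormal basis of the Hilbert space of $k$ gives the result. □

*Proof of Theorem 4.3.* Put $g=(\mathcal Tf-\Gamma f)/(8\Lambda)$. Both $|\mathcal Tf|$ and $\Gamma f$ are at most $\sqrt{\Lambda\Gamma f}\le\Lambda$. Hence $|g|\le1/4$ and $g^2\le\Gamma f/(16\Lambda)$. Lemma A.1(B) implies $E_\mu\mathcal Tf\le\frac12E_\mu\Gamma f+\frac14I(\mu)$. Using $e^g\le1+g+g^2$,
$$E_\mu e^g-1\le\frac{E_\mu\mathcal Tf-\frac12E_\mu\Gamma f}{8\Lambda}\le\frac{I(\mu)}{32\Lambda}.\tag{7}$$
Write $g(X_i)=A_i+B_i$, where $B_i=E_{\mu_i}e^g-1$. Then $E[e^{A_i}\mid Z_i]=(1+B_i)e^{-B_i}\le1$.

Let $\mathcal E$ be the event on which the asserted inequality fails, and suppose that $P(\mathcal E)>e^{-r}$. By Jensen's inequality and Lemma A.3,
$$E\Big[\sum_iw_iA_i\Bigm|\mathcal E\Big]\le\frac2n\log\frac1{P(\mathcal E)}\le\frac{2r}n.$$
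Since $Z_i$ has law $p$, its law $\nu_i$ given $\mathcal E$ satisfies $\nu_i\le e^rp$. The variable $B_i$ is a function of $Z_i$ alone, so (7) and Theorem 4.2 give
$$E[B_i\mid\mathcal E]=E_{\nu_iP_{t_i}}e^g-1\le\frac{r^{3/2}}{32\Lambda s}=\frac{r^{3/2}}{8\Lambda D}.$$
Adding and multiplying by $8\Lambda$,
$$E[E_q\mathcal Tf-E_q\Gamma f\mid\mathcal E]\le\frac{16\Lambda r}n+\frac{r^{3/2}}D.$$
This contradicts the definition of $\mathcal E$. □

*Proof of Theorem 4.4.* Fix $j$ and $\theta\in\mathcal F_j$. For a mask $c$ at position $j$, set
$$\phi_c=\frac{\theta_c-p_c}{\theta_c+p_c},\qquad\psi_c=\phi_c+\frac{\phi_c^2}8,\qquad\Delta_c=\sum_{Y\in c}\frac{(\theta_c(Y)-p_c(Y))^2}{\theta_c(Y)+p_c(Y)}.$$
Writing $2p_c=(\theta_c+p_c)-(\theta_c-p_c)$ shows that $E_{p_c}\phi_c=-\Delta_c/2$. We also have $E_{p_c}\phi_c^2\le\Delta_c$, $\psi_c^2\le2\phi_c^2$, and $\Delta_c\ge2h^2(\theta_c,p_c)$.

Two distinct sequences share at most one mask $c$ at position $j$. If they do, put $T_{X\to Y}=p_c(Y)$ and $f(X,Y)=(\psi_c(X)-\psi_c(Y))/32$. Otherwise set both to zero. These rates are admissible with $\Lambda=2$, and $|f|\le1$. The facts above give
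$$32\,\mathcal Tf(X)\ge\sum_{c\in C_j(X)}\Big(\phi_c(X)+\tfrac18\phi_c(X)^2+\tfrac38\Delta_c\Big),\qquad32\,\Gamma f(X)\le\tfrac18\sum_{c\in C_j(X)}\big(\phi_c(X)^2+\Delta_c\big).$$
Apply Theorem 4.3 and a union bound. With probability at least $1-\delta$, for all $j$ and all $\theta\in\mathcal F_j$,
$$E_{X\sim q}\sum_{c\in C_j(X)}\phi_c(X)\ \le\ \xi-\frac14E_{X\sim q}\sum_{c\in C_j(X)}\Delta_c\ \le\ \xi-\operatorname{err}_j(\theta).\tag{8}$$
Maximizing over $\theta$ gives $\operatorname{score}_j(p)\le\xi$. In $\operatorname{score}_j(\theta)$, the competitor that agrees with $p$ contributes the negative of the left side of (8). Hence $\operatorname{score}_j(\theta)\ge\operatorname{err}_j(\theta)-\xi$. □

### A.6 Proofs of the lower bounds

All landscapes in this section are supported on binary strings of one length and evolve with Metropolis rates. All weights are equal. Let $R$ denote either $\operatorname{err}$ or $\max_j\operatorname{err}_j$, and write $R(\theta,p')$ for its value when the true landscape is $p'$.

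The next lemma expresses the ambiguity identified by Weinstein et al. [2022]: the descendants of one ancestor look like independent draws from another landscape.

**Lemma A.4.** *Say $p$ has connected support and $t\ge D/2$, and set $p^z=P_t(z,\cdot)$. Draw $Z\sim p$, and then $X_1,\dots,X_N$ independently from $p^Z$. Every estimator has expected error at least $\frac15ER(p^Z,p)$ on some $(N,D)$-spread star tree, under $p$ or one of the landscapes $p^z$.*

*Proof.* We have $R(p^Z,p)\le2R(\tilde\theta,p)+2R(\tilde\theta,p^Z)$. So one of the two errors on the right has mean at least $\frac14ER(p^Z,p)$. If it is the first, take the landscape $p$ and a star with branches of length $t$, which produces exactly these data.

If it is the second, then $E[R(\tilde\theta,p^z)\mid Z=z]\ge\frac14ER(p^Z,p)$ for some $z$. The landscape $p^z$ has the same connected support as $p$. On a star whose branch lengths tend to infinity, it therefore produces data that converge in total variation to independent draws from $p^z$. Since $0\le R\le1$, sufficiently long branches give the claim. □

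*Proof of Theorem 3.4.* Let $\epsilon=(\log2)/(2D)$. Let $\pi$ give relative weight $1$ to $00$ and $11$, and relative weight $\epsilon$ to $01$ and $10$. Start its chain at $00$, and write $a,b,x,x$ for the probabilities of $00,11,01,10$. The forward equations give
$$(a-b)'=-2\epsilon(a-b),\qquad x'=\epsilon-2(1+\epsilon)x.$$
The law $\mu$ at time $D$ therefore has
$$a-b=\frac12,\qquad x=\frac{\epsilon\,(1-e^{-2(1+\epsilon)D})}{2(1+\epsilon)}\ge\frac\epsilon4.$$

The two masks hiding the first letter have $\mu$-probabilities $3/4$ and $1/4$. Given these masks, the two letters differ with probabilities $4x/3$ and $4x$. Under $\pi$, both conditional probabilities equal $y=\epsilon/(1+\epsilon)$. Hence
$$\sum_c\mu(c)h^2(\mu_c,\pi_c)\ge\frac18\Big[\big(\sqrt{4x/3}-\sqrt y\big)^2+\big(\sqrt{4x}-\sqrt y\big)^2\Big]\ge\frac x{16}\Big(2-\frac2{\sqrt3}\Big)^2,$$
which is at least an absolute constant times $1/D$. By symmetry the same holds from $11$.

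Let $p$ be the product of $\lfloor L/2\rfloor$ copies of $\pi$, followed by a constant letter if $L$ is odd. The blocks evolve independently, and each block of $Z\sim p$ is $00$ or $11$ with probability at least $1/2$. Since $\lfloor L/2\rfloor\ge m/8$, the mean of $\operatorname{err}(p^Z,p)$ with $t=D$ is at least an absolute constant times $1/D$. Apply Lemma A.4, with $\mathcal F$ consisting of $p$ and the $p^z$. □

Finally we construct the clock described after Theorem 4.2.

**Lemma A.5.** *There are absolute constants $r_0,c_1>0$ such that the following holds for $r\ge r_0$ and $D\ge r^{3/2}$. There is a landscape $\pi$ with connected support $\{v_0,\dots,v_M\}\subset\{0,1\}^{M+1}$, where $M+1\le10\sqrt{rD}$ and $\pi(v_0)\ge e^{-2r-2}/(M+1)$, and a time $t\ge D/2$, such that $\mu=P_t(v_0,\cdot)$ satisfies*
$$\sum_{c\text{ at position }1}\mu(c)h^2(\mu_c,\pi_c)\ge c_1\frac{r^{3/2}}D.$$

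*Proof.* **The landscape.** Set
$$\alpha=\sqrt{\frac r{4D}},\qquad\beta=r^{1/4}\alpha\le\frac12,\qquad\omega=\frac{\sqrt r}{\alpha^2}=\frac r{\beta^2}=\frac{4D}{\sqrt r}.$$
Let $M_1=\lceil r/\alpha\rceil$, $M_2=\lceil r/\beta\rceil$ and $M=M_1+M_2$, so that $M+1\le5r/\alpha=10\sqrt{rD}$.

Let $v_0$ be the zero string. Obtain $v_{k+1}$ from $v_k$ by flipping letter $1$ if $3$ divides $k$, and letter $k+2$ otherwise. Nonconsecutive strings differ in at least two letters, so mutation moves along this path. We identify $v_k$ with $k$.

Define $\pi_{k+1}/\pi_k$ to be $e^\alpha$ for $k<M_1$ and $e^\beta$ for $k\ge M_1$. Then $\pi_M\ge1/(M+1)$ and $\pi_0\ge e^{-2r-2}\pi_M$. Upward steps have rate one, and downward steps have rate $e^{-\alpha}$ or $e^{-\beta}$. The successive passage times $\tau_k$ from $k$ to $k+1$ are independent. Conditioning on the first jump shows that their means are $a_k=\sum_{l\le k}\pi_l/\pi_k$.

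**The slow climb ends at a predictable time.** For $k\le M_1$ we have $a_k=\sum_{l=0}^ke^{-\alpha l}\le2/\alpha$, and $a_k\ge1/(2\alpha)$ once $k+1\ge1/\alpha$. The mean time to reach $M_1$ is therefore
$$t_0\ge\frac{r-1}{2\alpha^2}\ge D.$$
Conditioning on the first jump also gives $E\tau_0^2=2$ and $E\tau_k^2=e^{-\alpha}E\tau_{k-1}^2+2a_k^2$ for $1\le k<M_1$. Thus $E\tau_k^2\le16/\alpha^3$, and the time to reach $M_1$ has variance at most $32r/\alpha^4=32\omega^2$. By Chebyshev's inequality, this time differs from $t_0$ by less than $20\omega$ with probability at least $0.92$.

**The fast climb follows quickly.** For $0\le l\le M_2$ we have $a_{M_1+l}\le2/\beta+2e^{-\beta l}/\alpha$. The mean time from $M_1$ to $M$ is thus at most $4r/\beta^2+4/(\alpha\beta)\le8\omega$. By Markov's inequality, that time exceeds $80\omega$ with probability at most $0.1$.

Set $t_-=t_0-20\omega$ and $t_+=t_0+100\omega$, and note that $t_-\ge D/2$ for large $r$. The chain reaches $M_1$ by time $t_-$ with probability at most $0.08$. It reaches $M$ by time $t_+$ with probability at least $0.82$.

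Birth and death chains are monotone, so a chain started at $M$ stochastically dominates $\pi$ at all times. Let $k_*=M_1+\lfloor M_2/2\rfloor$. Since $a_{k_*}\le4/\alpha$ and $a_M\ge1/(2\beta)$,
$$\pi(\{0,\dots,k_*\})=\frac{a_{k_*}\pi_{k_*}}{a_M\pi_M}\le8r^{1/4}e^{-r/2}\le0.02$$
for large $r$. By the strong Markov property, the chain is above $k_*$ at time $t_+$ with probability at least $0.8$.

**The first letter is out of balance.** Let $G(k)$ count the multiples of $3$ in $[M_1,k)$. Between $t_-$ and $t_+$, the mean of $G$ increases by at least
$$0.8\,(M_2/6-2)-0.08\,(M_2/3+1)\ge M_2/10$$
for large $r$. At some time $t\in[t_-,t_+]$, its derivative is therefore at least $M_2/(1200\omega)\ge\beta/1200$.

With $\mu$ the law at that time, the derivative is the sum of $\mu_k-e^{-\beta}\mu_{k+1}$ over the multiples $k$ of $3$ in $[M_1,M)$. Each such pair $v_k,v_{k+1}$ fills its own mask $c$ at position $1$, and
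$$\mu_k-e^{-\beta}\mu_{k+1}=(1+e^{-\beta})\,\mu(c)\,\big(\mu_c(v_k)-\pi_c(v_k)\big)\le\sqrt8\,\mu(c)\,h(\mu_c,\pi_c).$$
These masks are disjoint. Cauchy–Schwarz gives $(\beta/1200)^2\le8\sum_c\mu(c)h^2(\mu_c,\pi_c)$. Since $\beta^2=r^{3/2}/(4D)$, the lemma follows. □

*Proof of optimality in Theorem 4.2.* Take $D=r^{3/2}$ in Lemma A.5. For large $r$ we have $\delta_{v_0}\le e^{3r}\pi$. On the other hand, Lemma A.1(A) and $t\ge D/2$ give $tI(\mu)\ge c_1r^{3/2}$. □

*Proof of Theorem 4.5.* Apply Lemma A.5 with $r=(\log L)/10$. Let $p$ be the product of $\lfloor L/(M+1)\rfloor$ copies of $\pi$, padded to length $L$ with constant letters. For large $L$,
$$\left\lfloor\frac L{M+1}\right\rfloor\pi(v_0)\ge\frac{Le^{-2r-2}}{200\,rD}\ge\frac{L^{3/10}}{200e^2r}\ge1.$$
So with probability at least $1-1/e$, some block of $Z\sim p$ equals $v_0$. Given such a $Z$, let $j$ be the first position of that block. With the time $t$ of Lemma A.5, the conditional mean of $\operatorname{err}_j(p^Z,p)$ is at least $c_1r^{3/2}/(2D)$. Lemma A.4 now gives the stated lower bound.

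The landscapes $p$ and $p^z$ are products with a common support, and each factor is either $\pi$ or one of the $M+1$ laws $P_t(v_k,\cdot)$. They therefore induce at most $M+2\le L$ models at each position. □
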